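\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[$L^{p}$-Convergence of Max-Min NN Operators]{A Short Proof of the $L^{p}$-Convergence of Durrmeyer-Type Max-Min Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\c{S}ahin and Aslan proved that the Durrmeyer-type max-min neural network operators converge in $L^{p}$, $1\leq p<\infty$, for every measurable $f:[a,b]\to[0,1]$, where $a<b$ are integers. We give a short proof of their theorem. We bound the error at each point by an arbitrarily small constant plus a multiple of the mean oscillation of $f$ near that point, and then integrate. The proof needs only a nondecreasing sigmoidal function with $\sigma(1)>\sigma(0)$ and a bounded, nonnegative, integrable averaging kernel with positive mass on $[0,1]$. It also gives convergence at every Lebesgue point. Under the symmetry, decay and moment conditions of \c{S}ahin and Aslan, we recover their $K$-functional estimate up to constants, with a larger exponent.
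\end{abstract}
\maketitle

\section{Introduction}

Neural network (NN) operators approximate a function by combining its samples with translates of a kernel $\phi_{\sigma}$ built from a sigmoidal function $\sigma$. Costarelli and Spigler \cite{CS} treated the linear operators of this kind, and Costarelli and Vinti \cite{CV} their max-product version. Following the pseudo-linear approach of Bede et al.\ \cite{BNDD}, Aslan \cite{As} considered, for $f:[a,b]\to[0,1]$, the max-min operators
\[
F_{n}^{(m)}(f;x):=\bigvee_{k=\lceil na\rceil}^{\lfloor nb\rfloor}f\Big(\frac{k}{n}\Big)\wedge\frac{\phi_{\sigma}(nx-k)}{\bigvee_{d=\lceil na\rceil}^{\lfloor nb\rfloor}\phi_{\sigma}(nx-d)},
\]
where $\vee$ stands for maximum and $\wedge$ for minimum. A multivariate version appears in \cite{YSD}.

For functions that are merely measurable, the samples have to be replaced by averages. Aslan, De Marchi and Erb \cite{ADE} used averages over the cells $[k/n,(k+1)/n]$ and proved $L^{p}$-convergence of the resulting Kantorovich-type operators. \c{S}ahin and Aslan \cite{SA} used averages against a second kernel $\chi$, as in the linear operators of \cite{CCNP}, and obtained the Durrmeyer-type operators $D_{n}^{(m)}$ recalled in (\ref{op}) below. Their main result \cite[Theorem 3.4]{SA} states that, for integers $a<b$ and under the assumptions on $\sigma$ and $\chi$ listed in Remark \ref{rem},
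\[
\lim_{n\to\infty}\Vert D_{n}^{(m)}(f)-f\Vert_{p}=0\qquad\big(f\in L^{p}([a,b],[0,1]),\ 1\leq p<\infty\big).
\]
Related Durrmeyer-type exponential sampling operators are studied in Orlicz spaces in \cite{PSS}.

The only proof of this theorem known to us is the one in \cite{SA}. It has three stages: uniform convergence for continuous functions, the stability estimate
\begin{equation}
\Vert D_{n}^{(m)}(f)-D_{n}^{(m)}(h)\Vert_{p}\leq C\Vert f-h\Vert_{p}^{\alpha/(1+\alpha)},\label{stab}
\end{equation}
and a density argument. Here $\alpha$ measures the decay of $\sigma$. The same scheme is followed in \cite{ADE} and, for max-product operators, in \cite{CSV}. The delicate stage is (\ref{stab}), because $D_{n}^{(m)}$ is not homogeneous. Its proof uses Jensen's inequality, a discrete moment of $\chi$, the polynomial decay of $\phi_{\sigma}$, and a splitting of an integral at a radius depending on $\Vert f-h\Vert_{p}$.

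Our aim is to replace these three stages by one pointwise inequality, Lemma \ref{local}, which applies directly to a measurable $f$. The error at $x$ is controlled by a single index $k$. If $k$ is far from $nx$, its weight is small. If $k$ is close to $nx$, the corresponding average depends, up to a small tail, only on the values of $f$ within distance $O(1/n)$ of $x$. Integrating in $x$ proves the theorem. The complete proof consists of Lemmas \ref{kernel}, \ref{select}, \ref{local} and Theorem \ref{main}. It uses no moment condition on $\chi$, and no symmetry, smoothness, concavity or rate of decay of $\sigma$.

Two ingredients are borrowed. Lemma \ref{select} is a form of the standard max-min error bound, which is derived in \cite[(3.2)]{ADE} from inequalities in \cite{BCG,BNDD}; we prove it directly. Truncating a kernel and appealing to the continuity of translation is the classical argument for approximate identities (see \cite[Section 8.2]{Fo}). Our contribution is to combine the two at the scale $1/n$, which makes both (\ref{stab}) and the separate treatment of continuous functions unnecessary.

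\section{Preliminaries on Kernels and Max-Min Operations}

Throughout, $a<b$ are integers, $n$ is a positive integer, and $\Vert\cdot\Vert_{p}$ is the norm of $L^{p}([a,b])$. Our standing assumptions are the following.

\begin{enumerate}
\item[(H1)] $\chi:\mathbb{R}\to[0,\infty)$ is bounded and integrable, and $\mathcal{A}:=\int_{0}^{1}\chi(u)\,du>0$.
\item[(H2)] $\sigma:\mathbb{R}\to\mathbb{R}$ is nondecreasing, tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and $\mu:=\frac{1}{2}(\sigma(1)-\sigma(0))>0$.
\end{enumerate}
As usual, we put
\[
\phi_{\sigma}(y):=\tfrac{1}{2}\big(\sigma(y+1)-\sigma(y-1)\big)\qquad(y\in\mathbb{R}).
\]

\begin{remark}\label{rem}
In \cite{SA}, the kernel $\chi$ satisfies (H1) together with
\begin{equation}
M_{0}(\chi):=\sup_{t\in\mathbb{R}}\sum_{k\in\mathbb{Z}}\chi(t-k)<\infty,\qquad\tilde{M}_{1}(\chi):=\int_{\mathbb{R}}\chi(u)|u|\,du<\infty.\label{moments}
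\end{equation}
The function $\sigma$ there is nondecreasing, has the limits in (H2), and satisfies $\sigma(3)>\sigma(1)$ and
\begin{enumerate}
\item[$(\Sigma1)$] $\sigma(-y)=1-\sigma(y)$ for all $y$;
\item[$(\Sigma2)$] $\sigma$ is of class $C^{2}$ and is concave on $[0,\infty)$;
\item[$(\Sigma3)$] $\sigma(y)=O(|y|^{-1-\alpha})$ as $y\to-\infty$, for some $\alpha>0$.
\end{enumerate}
These conditions imply (H2), since concavity gives
\[
\sigma(1)-\sigma(0)\geq\tfrac{1}{2}\big(\sigma(3)-\sigma(1)\big)>0.
\]
In \cite[Remark 2.1]{SA}, $(\Sigma2)$ may be replaced by the monotonicity of $\phi_{\sigma}$ on each half-line. The last display still holds in that case, because by $(\Sigma1)$ it reads $\phi_{\sigma}(0)\geq\phi_{\sigma}(2)>0$. Thus (H1) and (H2) cover the whole setting of \cite{SA}.
\end{remark}

\begin{lemma}\label{kernel}
The kernel $\phi_{\sigma}$ is nonnegative, tends to $0$ at $\pm\infty$, and satisfies $\phi_{\sigma}\geq\mu$ on $[0,1]$.
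\end{lemma}

\begin{proof}
The first two claims hold because $\sigma$ is nondecreasing and has finite limits. For $0\leq y\leq1$ we have $\sigma(y+1)\geq\sigma(1)$ and $\sigma(y-1)\leq\sigma(0)$, which gives the third.
\end{proof}

We need just one property of the maximum and minimum operations.

\begin{lemma}\label{select}
Let $c_{k},w_{k}\in[0,1]$, where $k$ runs over a finite set and $\bigvee_{k}w_{k}=1$, and put $D:=\bigvee_{k}(c_{k}\wedge w_{k})$. For every $y\in[0,1]$ there is an index $k$ such that
\[
|D-y|\leq|c_{k}-y|\wedge w_{k}.
\]
\end{lemma}

\begin{proof}
If $D\geq y$, take $k$ with $D=c_{k}\wedge w_{k}$. Then $D-y\leq c_{k}-y$ and $D-y\leq D\leq w_{k}$. If $D<y$, take $k$ with $w_{k}=1$. Then $D\geq c_{k}$, so $y-D\leq y-c_{k}\leq1=w_{k}$.
\end{proof}

\section{Durrmeyer-type Max-Min Neural Network Operators}\label{sec3}

Let $f:[a,b]\to[0,1]$ be measurable and let $x\in[a,b]$. The operators of \cite{SA} are
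\begin{equation}
D_{n}^{(m)}(f;x):=\bigvee_{k=na}^{nb-1}c_{n,k}(f)\wedge w_{n,k}(x),\label{op}
\end{equation}
where
\[
c_{n,k}(f):=\frac{\int_{a}^{b}\chi(nt-k)f(t)\,dt}{\int_{a}^{b}\chi(nt-k)\,dt},\qquad w_{n,k}(x):=\frac{\phi_{\sigma}(nx-k)}{\bigvee_{d=na}^{nb-1}\phi_{\sigma}(nx-d)}.
\]
The cells $[k/n,(k+1)/n]$, $na\leq k\leq nb-1$, lie in $[a,b]$, and one of them contains $x$. Hence, by (H1) and Lemma \ref{kernel},
\begin{equation}
\int_{a}^{b}\chi(nt-k)\,dt\geq\frac{\mathcal{A}}{n},\qquad\bigvee_{d=na}^{nb-1}\phi_{\sigma}(nx-d)\geq\mu.\label{den}
\end{equation}
So $D_{n}^{(m)}(f)$ is a well-defined measurable function. The numbers $c_{n,k}(f)$, $w_{n,k}(x)$ and $D_{n}^{(m)}(f;x)$ lie in $[0,1]$, and $\bigvee_{k}w_{n,k}(x)=1$.

The next inequality is the core of the paper.

\begin{lemma}\label{local}
For every $\varepsilon>0$ there is an $R>0$, depending only on $\varepsilon$, $\sigma$ and $\chi$, such that
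\begin{equation}
|D_{n}^{(m)}(f;x)-f(x)|\leq\varepsilon+\frac{\Vert\chi\Vert_{\infty}}{\mathcal{A}}\,n\int\limits_{\substack{t\in[a,b]\\|t-x|\leq2R/n}}|f(t)-f(x)|\,dt\label{key}
\end{equation}
for all measurable $f:[a,b]\to[0,1]$, all $n$ and all $x\in[a,b]$.
\end{lemma}

\begin{proof}
Choose $R$ so that $\phi_{\sigma}(y)\leq\mu\varepsilon$ for $|y|>R$ and $\int_{|u|>R}\chi(u)\,du\leq\mathcal{A}\varepsilon$. By Lemma \ref{select}, there is an index $k$ with
\begin{equation}
|D_{n}^{(m)}(f;x)-f(x)|\leq|c_{n,k}(f)-f(x)|\wedge w_{n,k}(x).\label{one}
\end{equation}
If $|nx-k|>R$, then $w_{n,k}(x)\leq\varepsilon$ by (\ref{den}), and (\ref{key}) follows. If $|nx-k|\leq R$, we use (\ref{den}) to write
\[
|c_{n,k}(f)-f(x)|\leq\frac{n}{\mathcal{A}}\int_{a}^{b}\chi(nt-k)|f(t)-f(x)|\,dt.
\]
Since $|f(t)-f(x)|\leq1$, the points $t$ with $|nt-k|>R$ contribute at most $\mathcal{A}^{-1}\int_{|u|>R}\chi(u)\,du\leq\varepsilon$ to the right-hand side. All other points satisfy $|t-x|\leq2R/n$, and for them we bound $\chi$ by $\Vert\chi\Vert_{\infty}$.
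\end{proof}

The two convergence theorems below follow from (\ref{key}) independently of each other. We call $x\in[a,b]$ a Lebesgue point of $f$ if
\[
\lim_{r\to0^{+}}\frac{1}{r}\int_{[a,b]\cap[x-r,x+r]}|f(t)-f(x)|\,dt=0.
\]
Every point of continuity is a Lebesgue point. By Lebesgue's differentiation theorem \cite[Theorem 3.20]{Fo}, so is almost every point when $f$ is integrable. The first theorem therefore extends \cite[Theorem 3.2]{SA}, which concerns points of continuity.

\begin{theorem}\label{point}
Assume (H1) and (H2), and let $f:[a,b]\to[0,1]$ be measurable.
\begin{enumerate}
\item[(i)] $D_{n}^{(m)}(f;x)\to f(x)$ at every Lebesgue point $x$ of $f$.
\item[(ii)] If $f$ is continuous on $[a,b]$, the convergence is uniform.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, and with it $R$. As $n\to\infty$, the last term of (\ref{key}) tends to $0$ at a Lebesgue point by definition. If $f$ is continuous, it tends to $0$ uniformly in $x$ by uniform continuity.
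\end{proof}

For the main theorem we use one standard fact, the continuity of translation \cite[Proposition 8.5]{Fo}: if $f\in L^{1}(\mathbb{R})$, then
\begin{equation}
\lim_{\tau\to0}\int_{\mathbb{R}}|f(x+\tau)-f(x)|\,dx=0.\label{trans}
\end{equation}
(This is clear for continuous functions of compact support, and it passes to their closure $L^{1}(\mathbb{R})$ because translations are isometries.)

\begin{theorem}\label{main}
Assume (H1) and (H2). If $1\leq p<\infty$ and $f\in L^{p}([a,b],[0,1])$, then
\[
\lim_{n\to\infty}\Vert D_{n}^{(m)}(f)-f\Vert_{p}=0.
\]
\end{theorem}

\begin{proof}
Since $|D_{n}^{(m)}(f)-f|\leq1$, we have $\Vert D_{n}^{(m)}(f)-f\Vert_{p}^{p}\leq\Vert D_{n}^{(m)}(f)-f\Vert_{1}$, so it suffices to treat $p=1$. Extend $f$ by zero to $\mathbb{R}$, fix $\varepsilon>0$, and take $R$ from Lemma \ref{local}. Substituting $t=x+\tau$ in (\ref{key}) and integrating in $x$, we obtain by Tonelli's theorem
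\[
\Vert D_{n}^{(m)}(f)-f\Vert_{1}\leq\varepsilon(b-a)+\frac{4R\Vert\chi\Vert_{\infty}}{\mathcal{A}}\sup_{|\tau|\leq2R/n}\int_{\mathbb{R}}|f(x+\tau)-f(x)|\,dx.
\]
By (\ref{trans}), the last term tends to $0$ as $n\to\infty$. As $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Quantitative Estimates}

In \cite{SA}, the estimate (\ref{stab}) is used a second time, to obtain a rate of convergence. We show that it can be avoided there too. Nothing in this section is needed for Theorem \ref{main}.

\begin{theorem}\label{rate}
Assume (H1), (H2), $(\Sigma1)$, $(\Sigma3)$ and (\ref{moments}). Let $1\leq p<\infty$, and put
\[
\theta:=\frac{1+\alpha}{2+\alpha},\qquad\gamma:=\frac{1+\alpha}{1+\alpha+1/p}.
\]
There is a constant $C$, depending only on $\sigma,\chi,\alpha,p$ and $b-a$, such that
\[
\Vert D_{n}^{(m)}(f)-f\Vert_{p}\leq C\inf_{h\in C^{1}([a,b],[0,1])}\big\{\Vert f-h\Vert_{p}^{\gamma}+n^{-\theta}\Vert h^{\prime}\Vert_{\infty}\big\}+Cn^{-\theta}
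\]
for all $f\in L^{p}([a,b],[0,1])$ and all $n$.
\end{theorem}

\begin{proof}
The constant $C$ may change from line to line. By $(\Sigma1)$ and $(\Sigma3)$,
\[
\phi_{\sigma}(y)\leq\tfrac{1}{2}\sigma(1-|y|)\leq C|y|^{-1-\alpha}\qquad(y\neq0).
\]
Fix $h$ and $R>0$, and write $g:=|f-h|$, $\eta:=\Vert g\Vert_{p}$ and $L:=\Vert h^{\prime}\Vert_{\infty}$. Given $x$, let $k$ be as in (\ref{one}). If $|nx-k|>R$, then $w_{n,k}(x)\leq CR^{-1-\alpha}$. If $|nx-k|\leq R$, then
\[
|f(t)-f(x)|\leq g(t)+g(x)+\frac{L}{n}\big(R+|nt-k|\big),
\]
and we average this inequality against $\chi(nt-k)$, using (\ref{den}). In both cases,
\[
|D_{n}^{(m)}(f;x)-f(x)|\leq CR^{-1-\alpha}+\frac{L}{n}\Big(R+\frac{\tilde{M}_{1}(\chi)}{\mathcal{A}}\Big)+g(x)+G(x),
\]
where $G(x)^{p}$ is the sum of $c_{n,j}(g)^{p}$ over the indices $na\leq j\leq nb-1$ with $|nx-j|\leq R$. Jensen's inequality and (\ref{den}) give
\[
\Vert G\Vert_{p}^{p}\leq\frac{2R}{n}\sum_{j=na}^{nb-1}c_{n,j}(g^{p})\leq\frac{2RM_{0}(\chi)}{\mathcal{A}}\,\eta^{p}.
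\]
Therefore
\[
\Vert D_{n}^{(m)}(f)-f\Vert_{p}\leq C\Big(R^{-1-\alpha}+\frac{L(R+1)}{n}+\eta+R^{1/p}\eta\Big).
\]
Take $R:=n^{1/(2+\alpha)}\wedge\eta^{-\gamma/(1+\alpha)}$, omitting the second entry if $\eta=0$. Then
\[
R^{-1-\alpha}\leq n^{-\theta}+\eta^{\gamma},\qquad\frac{R+1}{n}\leq2n^{-\theta},\qquad R^{1/p}\eta\leq\eta^{\gamma}.
\]
Also $\eta\leq C\eta^{\gamma}$, since $\eta\leq(b-a)^{1/p}$. It remains to take the infimum over $h$.
\end{proof}

The $K$-functional in \cite[Theorem 4.3]{SA} has the exponent $\alpha/(1+\alpha)$ in place of $\gamma$. Since $\gamma\geq\theta>\alpha/(1+\alpha)$ and $\Vert f-h\Vert_{p}\leq(b-a)^{1/p}$, Theorem \ref{rate} implies that estimate apart from the values of its constants, which we have not tracked.

\section{Applications}

For $\chi=\mathbf{1}_{[0,1]}$, the coefficient $c_{n,k}(f)$ is the mean of $f$ over $[k/n,(k+1)/n]$, and (\ref{op}) is the Kantorovich-type operator of \cite{ADE}. Thus, on intervals with integer endpoints, Theorem \ref{main} contains \cite[Theorem 3.4]{ADE}, and Theorem \ref{point} adds convergence almost everywhere. Condition (H1) also holds for the kernels $\chi(u)=1/(1+cu^{2})$, $c>0$, used in the experiments of \cite{SA}. These have $\tilde{M}_{1}(\chi)=\infty$, so the results of Section \ref{sec3} apply to them, but Theorem \ref{rate} does not.

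Condition (H2) holds for the logistic function and for $\frac{1}{2}(1+\tanh y)$. It holds for the ramp and three-valued step functions of \cite[Section 5]{SA}, although these have $\sigma(3)=\sigma(1)$. It also holds for $\frac{1}{2}+\frac{1}{\pi}\arctan y$, which satisfies $(\Sigma3)$ for no $\alpha>0$.

\section{Concluding Remarks}

For measurable functions with values in $[0,1]$, and under (H1) and (H2) alone, the pointwise, uniform and $L^{p}$ convergence theorems for $D_{n}^{(m)}$ all follow from the single inequality (\ref{key}). The max-min structure enters only through Lemma \ref{select}. The decay and moment conditions of \cite{SA} are used here only to obtain a rate of convergence.

\begin{thebibliography}{99}

\bibitem{As} Aslan, \.{I}. (2025). Approximation by max-min neural network operators. Numerical Functional Analysis and Optimization, 46(4-5), 374-393.

\bibitem{ADE} Aslan, \.{I}., De Marchi, S., \& Erb, W. (2024). $L^{p}$-convergence of Kantorovich-type max-min neural network operators. arXiv:2407.03329.

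\bibitem{BCG} Bede, B., Coroianu, L., \& Gal, S. G. (2016). Approximation by max-product type operators. Springer.

\bibitem{BNDD} Bede, B., Nobuhara, H., Da\v{n}kov\'{a}, M., \& Di Nola, A. (2008). Approximation by pseudo-linear operators. Fuzzy Sets and Systems, 159(7), 804-820.

\bibitem{CCNP} Coroianu, L., Costarelli, D., Natale, M., \& Panti\c{s}, A. (2024). The approximation capabilities of Durrmeyer-type neural network operators. Journal of Applied Mathematics and Computing, 70(5), 4581-4599.

\bibitem{CSV} Costarelli, D., Sambucini, A. R., \& Vinti, G. (2019). Convergence in Orlicz spaces by means of the multivariate max-product neural network operators of the Kantorovich type and applications. Neural Computing and Applications, 31(9), 5069-5078.

\bibitem{CS} Costarelli, D., \& Spigler, R. (2013). Approximation results for neural network operators activated by sigmoidal functions. Neural Networks, 44, 101-106.

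\bibitem{CV} Costarelli, D., \& Vinti, G. (2016). Max-product neural network and quasi-interpolation operators activated by sigmoidal functions. Journal of Approximation Theory, 209, 1-22.

\bibitem{Fo} Folland, G. B. (1999). Real analysis: Modern techniques and their applications (2nd ed.). Wiley.

\bibitem{PSS} Pradhan, S., Srivastava, H. M., \& Soren, M. M. (2025). Convergence analysis of max-product and max-min Durrmeyer-type exponential sampling operators in Mellin Orlicz space. arXiv:2512.06388.

\bibitem{SA} \c{S}ahin, B., \& Aslan, \.{I}. (2026). On the $L^{p}$-convergence and denoising performance of Durrmeyer-type max-min neural network operators. arXiv:2601.22174.

\bibitem{YSD} Yadav, A., Singh, U., \& Dai, F. (2026). Max-min neural network operators for approximation of multivariate functions. arXiv:2601.07886.

\end{thebibliography}
\end{document}
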